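\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{Lassump}{Assumption}\renewcommand{\theLassump}{L.\arabic{Lassump}}
\newtheorem{Cassump}{Assumption}\renewcommand{\theCassump}{C.\arabic{Cassump}}
\newtheorem{Fassump}{Assumption}\renewcommand{\theFassump}{F.\arabic{Fassump}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\YW}{\operatorname{YW}}
\newcommand{\Op}{\mathcal{O}_{\mathrm{p}}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\wh}{\widehat}
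\newcommand{\wt}{\widetilde}

\begin{document}

\title{An elementary consistency proof for latent Gaussian\\ dynamic factor models of count time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work gives a short proof of the convergence rates obtained by Kim, D\"uker, Fisher and Pipiras for a high-dimensional count time series model with latent Gaussian dynamic factors. The original argument imports a concentration theorem for estimated inverse link functions and a sequence of asymptotic lemmas on principal components. These are replaced by two deterministic bounds, both proved in full. The rate conditions on the observed series are then checked on one Markov chain of fixed dimension, so that no spectral gap has to be tracked as the number of series grows. The uniformity conditions that the original proof uses implicitly are spelled out, with examples showing that they cannot be omitted.
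\end{abstract}

{\small\textit{Keywords---} Count time series, dynamic factor model, link function, principal components.}

{\small\textit{MSC2020---} Primary 62M10, 62H12; secondary 62H25.}

\section{Introduction}

This work revisits the consistency theory for a dynamic factor model of high-dimensional counts. In the model, each of $d$ count series is obtained by thresholding a Gaussian series, and the Gaussian series share a few factors that follow a vector autoregression (VAR) of order $p$. The thresholding construction was developed for $d=1$ by \citet{jia} and studied in high dimensions by \citet{dlp}. The factor version is due to \citet{kdfp}, referred to below as KDFP. Their estimator turns the sample autocovariances of the counts into latent correlations by inverting an estimated link function. It then applies principal component analysis (PCA) and the Yule-Walker equations. Their main result is that $T$ observations determine the loadings, the factor autocovariances and the VAR matrices at the rate $\sqrt{\log(dT)/T}+1/d$.

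The proof in KDFP has three inputs. The first is the main theorem of \citet{dlp}. It controls the estimated latent correlations in a sparse operator norm, by second-order expansions of the inverse link, Hadamard product estimates and a separate analysis of the diagonal. The second is a chain of lemmas on eigenvalues and eigenvectors from \citet{doz}, which has to be rerun for the new correlation estimator. The third, used to check the conditions on the observed series, is the Hoeffding inequality of \citet{fjs} for a Markov chain in dimension $2dp$. It needs a spectral gap that is uniform in $d$. KDFP assume such a gap, and verify it for certain symmetric VAR(1) factors through Wiener chaos expansions.

We avoid all three inputs. The inverse link is never differentiated. The estimated link is a sum of nondecreasing functions, so a single summand bounds its slope from below. It then has to be compared with the true link at one point only, and this takes one application of the Cauchy-Schwarz inequality. The diagonal needs no analysis, since any error there is absorbed by the term $1/d$. For the PCA step, the identity that gives the factor autocovariances also shows, at lag zero, that the matrix aligning the true and estimated loadings is almost orthogonal. Finally, a sample covariance involves only two of the $d$ series, so its concentration is a question in fixed dimension.

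Several ingredients have earlier sources. The derivative of the link, a sum of bivariate normal densities, appears in \citet{jia} and \citet{dlp}; our weight $w$ below also comes from the latter. A lower bound on the slope of a link was used for binary data by \citet{flnz}. Our alignment matrix is one of the rotations in the simplified theory of \citet{baing} for observed factor models. Row sums of the perturbation and orthogonal polar factors are familiar from entrywise eigenvector analysis \citep{fwz,afwz}. The recursion behind our concentration bound is that of \citet{healy}; see also \citet{cllm}. More recently, \citet{crawford} proved asymptotic normality for latent VAR models in fixed dimension by the delta method. We know of no proof of the high-dimensional factor rates other than that of KDFP.

The paper provides the following:
\begin{itemize}\itemsep=0.1em
\item A self-contained proof of the four main results of KDFP (their Propositions 4.1 and 4.2, Corollary 4.1 and Lemma 4.1). The bound on the loadings holds uniformly over the rows.
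\item A proof of their Lemma 4.2 for every stable VAR($p$), without a spectral gap assumption.
\item As a by-product, the removal of the logarithm from the rate when the marginal parameters are means and the fourth moments are bounded.
\end{itemize}

Sections \ref{se:model} and \ref{se:estimation} describe the model and the estimators. Section \ref{se:theory} states the assumptions and results, and Section \ref{se:conclusion} concludes. All proofs are in Appendix \ref{ap:proofs}.

\section{Latent Gaussian dynamic factor model}\label{se:model}

\subsection{Model formulation}

The $i$th series has a marginal distribution on $\{0,1,2,\ldots\}$ with parameter $\theta_i$ in a convex set $\Theta_i$. For $\vartheta\in\Theta_i$, let $C_n(\vartheta)$ be the distribution function at $n$, and let $q_n(\vartheta)=\Phi^{-1}(C_n(\vartheta))\in[-\infty,\infty]$ be the corresponding standard normal threshold. The parametric family may depend on $i$, which we suppress in the notation. The counts are
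\begin{equation}\label{e:G}
X_{i,t}=G_i(Z_{i,t}),\qquad G_i(z)=\sum_{n\ge0}\one_{\{z>q_n(\theta_i)\}},\qquad i=1,\ldots,d.
\end{equation}
The latent variables $Z_{i,t}$ are standard normal and satisfy
\begin{equation}\label{e:dfm}
Z_t=\Lambda Y_t+\varepsilon_t,\qquad Y_t=\Psi_1Y_{t-1}+\cdots+\Psi_pY_{t-p}+\eta_t .
\end{equation}
Here $\Lambda$ is $d\times r$ and $\{Y_t\}$ is a stable stationary Gaussian VAR($p$). The $\varepsilon_t$ are i.i.d.\ $\mathcal N(0,\Sigma_\varepsilon)$ and independent of $\{Y_t\}$, with $\Sigma_\varepsilon$ diagonal. Put $\Sigma_Y(h)=\E Y_{t+h}Y_t'$, normalized as in KDFP by $\Sigma_Y(0)=I_r$. Then
\begin{equation}\label{e:RZ}
R_Z(h):=\E Z_{t+h}Z_t'=\Lambda\Sigma_Y(h)\Lambda'+\one_{\{h=0\}}\Sigma_\varepsilon .
\end{equation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\max}$ for the largest absolute entry, and $A_i$ for the $i$th row of $A$. The normalizations imply
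\begin{equation}\label{e:free}
\|\Lambda_i\|\le1,\qquad\|\Lambda\|^2\le d,\qquad\|\Sigma_Y(h)\|\le1 .
\end{equation}
Let $\Lambda'\Lambda=QEQ'$, with $Q$ orthogonal, $E=\diag(e_1,\ldots,e_r)$ and $e_1\ge\cdots\ge e_r$.

\subsection{Relation between count and Gaussian correlations}

Under $\Prob_u$, let $(\xi,\zeta)$ be a standard bivariate normal pair with correlation $u$. The link function is
\[
\ell_{ij}(u)=\Cov_u(G_i(\xi),G_j(\zeta)),\qquad u\in[-1,1].
\]
This is the continuous function that KDFP write as a Hermite series. By definition, the autocovariances $\Sigma_X(h)=\Cov(X_{t+h},X_t)$ satisfy $\Sigma_{X,ij}(h)=\ell_{ij}(R_{Z,ij}(h))$.

\section{Estimation of model parameters}\label{se:estimation}

The estimators are those of KDFP. They start from estimators $\wh\theta_i\in\Theta_i$ and $\wh\Sigma_X(h)=\wh\Sigma_X(-h)'$. Replacing $\theta_i$ by $\wh\theta_i$ defines $\wh G_i$ and $\wh\ell_{ij}$. Set
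\[
\wh R_{Z,ij}(h)=\wh\ell_{ij}^{\,-1}\big(\wh\Sigma_{X,ij}(h)\big)\in[-1,1].
\]
As in \citet{dlp}, the inverse is extended by $\pm1$ outside the range of $\wh\ell_{ij}$. Thus $\wh R_{Z,ij}(h)$ minimizes $|\wh\ell_{ij}(v)-\wh\Sigma_{X,ij}(h)|$ over $v\in[-1,1]$. If $\wh\ell_{ij}$ is constant or undefined, we use the value $0$.

Let the diagonal matrix $\wh E$ hold the $r$ largest eigenvalues $\wh e_1\ge\cdots\ge\wh e_r$ of $\wh R_Z(0)$, and let the columns of $\wh U$ be corresponding orthonormal eigenvectors. The PCA estimators are
\begin{equation}\label{e:pca}
\wh\Lambda=\wh U\wh E^{1/2},\qquad \wh\Sigma_Y(h)=W'\wh R_Z(h)W,\qquad\text{where }W=\wh U\wh E^{-1/2}.
\end{equation}

Bold symbols collect the lags. We put $\bm\Sigma_Y=(\Sigma_Y(l-k))_{k,l=0,\ldots,p}$ and define $\wh{\bm\Sigma}_Y$ and $\wh{\bm R}_Z$ likewise. We also put $\bm\Lambda=I\otimes\Lambda$ and $\bm Q=I\otimes Q$, with an identity matrix of the appropriate size. With the $pr\times(p+1)r$ matrices $S_1=(0,\,I_{pr})$ and $S_2=(I_{pr},\,0)$, the Yule-Walker map is
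\[
\YW(M)=S_2MS_1'(S_1MS_1')^{-1}.
\]
The companion matrix of the VAR is $\bm\Psi=\YW(\bm\Sigma_Y)$, and its estimator is $\wh{\bm\Psi}=\YW(\wh{\bm\Sigma}_Y)$.

\section{Theoretical properties}\label{se:theory}

Section \ref{sse:assumptions} lists the assumptions and relates them to those of KDFP. Section \ref{sse:main} states the theorem and the two bounds from which it follows. Section \ref{sse:C} treats the conditions on the observed series. The asymptotics are for $d,T\to\infty$ in the regime where the rates give consistency, namely
\[
\delta:=\sqrt{\log(dT)/T}\to0 .
\]

\subsection{Assumptions}\label{sse:assumptions}

We keep the labels of KDFP. The positive constants $c<1$, $B$, $\epsilon_0$, $\gamma$ and $a$ depend on neither $i$ nor $d$. Assumptions \ref{L2}--\ref{L4} are required for all $i$ and all $\vartheta\in\Theta_i$ with $\|\vartheta-\theta_i\|_{\max}\le\epsilon_0$. Put
\[
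w(x)=\exp\Big(\frac{c\,x^2}{2(1+c)}\Big)\quad\text{for }x\in\mathbb R,\qquad w(\pm\infty)=0 .
\]

\begin{Lassump}\label{L1}
$|R_{Z,ij}(h)|\le c$ whenever $i\ne j$ or $h\ne0$.
\end{Lassump}
\begin{Lassump}\label{L2}
$\E_\vartheta X_{i,t}^2\le B$.
\end{Lassump}
\begin{Lassump}\label{L3}
The $C_n$ are differentiable and $\sum_{n\ge0}w(q_n(\vartheta))\,\|\nabla C_n(\vartheta)\|_1\le B$.
\end{Lassump}
\begin{Lassump}\label{L4}
$|q_n(\vartheta)|\le B$ for some $n$, which may depend on $i$ and $\vartheta$.
\end{Lassump}

\begin{Cassump}\label{C1}
$\max_i\|\wh\theta_i-\theta_i\|_{\max}=\Op(\delta)$.
\end{Cassump}
\begin{Cassump}\label{C2}
$\max_{|h|\le p}\|\wh\Sigma_X(h)-\Sigma_X(h)\|_{\max}=\Op(\delta)$.
\end{Cassump}

\begin{Fassump}\label{F1}
The model \eqref{e:dfm} holds, the law of $\{Y_t\}$ does not depend on $d$, and the inverse in the definition of $\bm\Psi$ exists.
\end{Fassump}
\begin{Fassump}\label{F2}
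$e_k-e_{k+1}\ge\gamma d$ for $k<r$ and large $d$.
\end{Fassump}
\begin{Fassump}\label{F3}
$e_r\ge ad$ for large $d$.
\end{Fassump}

The upper bounds on $\Lambda$ in Assumption F.4 of KDFP follow from \eqref{e:free}. Our wording differs from theirs in three further respects. Each makes explicit something that their proof uses, and Appendix \ref{ap:discussion} shows that the rates can fail without it.

First, the bounds on the marginals are uniform in $i$. The proof in KDFP gives a rate multiplied by a constant from \citet{dlp}, which involves maxima over $i$, and treats that constant as bounded in $d$. Apart from this reading, Assumption \ref{L2} is weaker than theirs, which asks for a moment of order above two.

Second, Assumptions \ref{L3} and \ref{L4} are in the form in which they enter that constant. It involves the quantities $\mu_i^{(0)}(1+c)$, $m_i^{(0)}(1+c)$ and $1/m_i^{(0)}(1-c)$ of \citet[Section 2.4]{dlp}, where $m_i^{(0)}(s)=(2\pi)^{-1/2}\sum_ne^{-q_n^2/(2s)}$. The first is exactly the sum in \ref{L3}. Bounds on the other two give \ref{L4}, since $m_i^{(0)}(1-c)\le e^{-c\min_nq_n^2}\,m_i^{(0)}(1+c)$. The conditions as printed in KDFP are
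\begin{equation}\label{e:printed}
\sup_\vartheta\sum_n(1-C_n(\vartheta))^{-1/2}\|\nabla C_n(\vartheta)\|_1<\infty,\qquad \inf_\vartheta C_n(\vartheta)>0\ \text{ for some }n.
\end{equation}
Read uniformly in $i$, they imply \ref{L3} and \ref{L4} whenever the lowest atom has mass in $[\kappa,1-\kappa]$ for a fixed $\kappa>0$. Indeed, that atom supplies the threshold for \ref{L4}. All finite thresholds are then at least $\Phi^{-1}(\kappa)$, so $w$ is bounded at the negative ones, while $w(x)\le e^{x^2/4}\le(1-\Phi(x))^{-1/2}$ for $x\ge0$. The condition on the lowest atom holds for Bernoulli, categorical, Poisson and negative binomial marginals with parameters in a compact subset of the interior of the parameter space.

Third, the requirement that $\Lambda'\Lambda$ have distinct eigenvalues is read in \ref{F2} on the scale $d$ of those eigenvalues. We need it only to identify the rotation.

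\subsection{Main results}\label{sse:main}

\begin{theorem}\label{th:main}
Suppose Assumptions \ref{L1}--\ref{L4}, \ref{C1}--\ref{C2} and \ref{F1}--\ref{F3}. For a suitable choice of the signs of the columns of $\wh U$,
\begin{align}
d^{-1}\|\wh{\bm R}_Z-\bm\Lambda\bm\Sigma_Y\bm\Lambda'\|&=\Op(\delta)+\mathcal O(1/d),\label{e:main1}\\
\|\wh{\bm\Sigma}_Y-\bm Q'\bm\Sigma_Y\bm Q\|&=\Op(\delta+1/d),\label{e:main2}\\
\|\wh{\bm\Psi}-\bm Q'\bm\Psi\bm Q\|&=\Op(\delta+1/d),\label{e:main3}\\
\max_{i\le d}\|(\wh\Lambda-\Lambda Q)_i\|&=\Op(\delta+1/d).\label{e:main4}
\end{align}
Without Assumption \ref{F2}, the same holds with a random orthogonal matrix in place of $Q$.
\end{theorem}

These four statements contain, in order, Proposition 4.1, Proposition 4.2, Corollary 4.1 and Lemma 4.1 of KDFP. Their corollary absorbs the rotation into the definition of $\bm\Psi$. Their lemma concerns one fixed row, under the identification $Q=I_r$.

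The theorem rests on two deterministic bounds. The first concerns a single latent correlation.

\begin{proposition}\label{pr:link}
Suppose Assumptions \ref{L1}--\ref{L4}. There is $K=K(c,B,\epsilon_0)$ such that, whenever $i\ne j$ or $h\ne0$,
\[
|\wh R_{Z,ij}(h)-R_{Z,ij}(h)|\le K\Big(|\wh\Sigma_{X,ij}(h)-\Sigma_{X,ij}(h)|+\|\wh\theta_i-\theta_i\|_{\max}+\|\wh\theta_j-\theta_j\|_{\max}\Big).
\]
\end{proposition}

The second concerns the PCA step. Put
\[
D(h)=\wh R_Z(h)-\Lambda\Sigma_Y(h)\Lambda',\qquad\Delta=d^{-1}\max_{|h|\le p}\|D(h)\|,\qquad b=2/a .
\]

\begin{proposition}\label{pr:pca}
Suppose $e_r\ge ad$ and $b\Delta\le1$. Then $\wh e_r>0$, and there is an orthogonal matrix $\wt Q$ such that, for all $|h|\le p$ and $i\le d$,
\begin{align}
\|\wh\Sigma_Y(h)-\wt Q'\Sigma_Y(h)\wt Q\|&\le4b\Delta,\label{e:pca1}\\
\|(\wh\Lambda-\Lambda\wt Q)_i\|&\le b\Delta+\frac{b^{3/2}}{d}\sum_{j=1}^d|D_{ij}(0)|.\label{e:pca2}
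\end{align}
If also $e_k-e_{k+1}\ge\gamma d$ for $k<r$, then $\|\wt Q-Q\|\le4\sqrt{2r}\,b\Delta/\gamma$ for a suitable choice of the signs of the columns of $\wh U$.
\end{proposition}

\subsection{Assumptions \ref{C1} and \ref{C2}}\label{sse:C}

The next result is Lemma 4.2 of KDFP without their spectral gap condition (Assumption E.3) and without conditions on the strength of the loadings.

\begin{lemma}\label{le:C}
Suppose Assumption \ref{F1}, and that the counts are bounded by a constant not depending on $i$ or $d$. Let $\theta_i=\E X_{i,t}$ be estimated by the sample mean, and $\Sigma_X(h)$ by the sample autocovariance. Then Assumptions \ref{C1} and \ref{C2} are satisfied.
\end{lemma}

\section{Conclusion}\label{se:conclusion}

The rates of KDFP follow from a scalar bound for the link and a perturbation bound for PCA. An entrywise bound suffices because the factor eigenvalues are of order $d$. We do not recover the finer sparse-norm bounds that \citet{dlp} developed for latent VAR models. Since Propositions \ref{pr:link} and \ref{pr:pca} are deterministic, they transfer any other rate available for $\wh\theta$ and $\wh\Sigma_X$ to the latent parameters; Remark \ref{re:log} is an example. Weak factors, and marginals that degenerate as $d$ grows, would require further work.

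\appendix

\section{Proofs}\label{ap:proofs}

\subsection{Proofs of results in Section \ref{sse:main}}

Let $\phi$ be the standard normal density, $\phi_u$ the density of $(\xi,\zeta)$ under $\Prob_u$, and $k_u(x,y)=\phi_u(x,y)/(\phi(x)\phi(y))$. For $|u|<1$ and $x,y\in\mathbb R$,
\begin{align}
\frac{\partial}{\partial u}\Prob_u(\xi>x,\zeta>y)&=\phi_u(x,y),\label{e:plackett}\\
\int k_u(x,y)^2\phi(y)\,dy&=(1-u^4)^{-1/2}\exp\Big(\frac{u^2x^2}{1+u^2}\Big).\label{e:kernel}
\end{align}
The first identity \citep{plackett} is obtained by integrating $\partial_u\phi_u=\partial_x\partial_y\phi_u$, and the second by completing the square.

\begin{proof}[Proof of Proposition \ref{pr:link}]
Write $u=R_{Z,ij}(h)$ and $\wh u=\wh R_{Z,ij}(h)$, so that $|u|\le c$ and $|\wh u-u|\le2$. By taking $K\ge2/\epsilon_0$, we may assume that both parameter errors are at most $\epsilon_0$.

\emph{The slope of the estimated link.} By \eqref{e:G},
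\[
\wh\ell_{ij}(v)=\sum_{m,n\ge0}\Prob_v\big(\xi>q_m(\wh\theta_i),\,\zeta>q_n(\wh\theta_j)\big)-\E\wh G_i(\xi)\,\E\wh G_j(\zeta).
\]
Every summand is nondecreasing in $v$ by \eqref{e:plackett}. By \ref{L4}, one of them has both thresholds $x,y$ in $[-B,B]$. For $|v|\le(1+c)/2$, its derivative is
\[
\phi_v(x,y)\ge\frac1{2\pi}\exp\Big(-\frac{x^2+y^2}{2(1-|v|)}\Big)\ge\frac1{2\pi}e^{-2B^2/(1-c)}=:\kappa_0 .
\]
Hence
\[
|\wh\ell_{ij}(\wh u)-\wh\ell_{ij}(u)|\ge\kappa_0\min\Big\{|\wh u-u|,\frac{1-c}2\Big\}\ge\frac{\kappa_0(1-c)}4\,|\wh u-u| .
\]
The left side is at most $2|\wh\Sigma_{X,ij}(h)-\wh\ell_{ij}(u)|$, by the minimizing property of $\wh u$. Since $\Sigma_{X,ij}(h)=\ell_{ij}(u)$, we get
\begin{equation}\label{e:slope}
|\wh u-u|\le\frac8{\kappa_0(1-c)}\Big(|\wh\Sigma_{X,ij}(h)-\Sigma_{X,ij}(h)|+|\ell_{ij}(u)-\wh\ell_{ij}(u)|\Big).
\end{equation}

\emph{The two links at the point $u$.} Let $f$ be any function with $\E f(\zeta)^2\le B$, and put $g(x)=\E_u[f(\zeta)-\E f(\zeta)\mid\xi=x]$. The Cauchy-Schwarz inequality, \eqref{e:kernel} and $u^2\le c$ give
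\[
|g(x)|\le K_1w(x),\qquad K_1=B^{1/2}(1-c^4)^{-1/4}.
\]
Let $\vartheta_s=\theta_i+s(\wh\theta_i-\theta_i)$. Since $\Phi(\xi)$ is uniform on $(0,1)$,
\begin{align*}
\Big|\Cov_u\big(\one_{\{\xi>q_n(\theta_i)\}}-\one_{\{\xi>q_n(\wh\theta_i)\}},f(\zeta)\big)\Big|
&=\Big|\int_{C_n(\theta_i)}^{C_n(\wh\theta_i)}g(\Phi^{-1}(z))\,dz\Big|\\
&\le K_1\|\wh\theta_i-\theta_i\|_{\max}\int_0^1w(q_n(\vartheta_s))\,\|\nabla C_n(\vartheta_s)\|_1\,ds .
\end{align*}
The inequality is the substitution $z=C_n(\vartheta_s)$. This path crosses every compact interval strictly between the limits of integration, so the times at which it equals $0$ or $1$ can be discarded. Summing over $n$ and using \ref{L3},
\[
|\Cov_u(G_i(\xi)-\wh G_i(\xi),f(\zeta))|\le K_1B\,\|\wh\theta_i-\theta_i\|_{\max}.
\]
By \ref{L2}, we may apply this with $f=G_j$, and then, exchanging the two coordinates, with $f=\wh G_i$. This gives
\[
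|\ell_{ij}(u)-\wh\ell_{ij}(u)|\le K_1B\big(\|\wh\theta_i-\theta_i\|_{\max}+\|\wh\theta_j-\theta_j\|_{\max}\big),
\]
and \eqref{e:slope} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:pca}]
We use \eqref{e:free} throughout; in particular, $a\le1$ and $b\ge2$. Since $\wh R_Z(0)=\Lambda\Lambda'+D(0)$, Weyl's inequality gives $\|\wh E-E\|\le d\Delta$. Hence $\wh e_r\ge d/b$ and $\|W\|^2\le b/d$. With $H=\Lambda'W$, the definition \eqref{e:pca} yields
\begin{equation}\label{e:key}
\|\wh\Sigma_Y(h)-H'\Sigma_Y(h)H\|=\|W'D(h)W\|\le b\Delta .
\end{equation}
At $h=0$, this reads $\|I_r-H'H\|\le b\Delta$. Each singular value $\sigma$ of $H$ therefore satisfies $|\sigma-1|\le|\sigma^2-1|\le b\Delta$. Replacing the singular values by $1$ produces an orthogonal matrix $\wt Q$ with
\[
\|H-\wt Q\|\le b\Delta,\qquad\|H\|\le2 .
\]
Together with \eqref{e:key}, this proves \eqref{e:pca1}.

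For the loadings, the eigenvalue equation gives
\begin{equation}\label{e:eig}
W\wh E=\wh\Lambda=\wh R_Z(0)W=\Lambda H+D(0)W .
\end{equation}
The entries of $\wh R_Z(0)$ lie in $[-1,1]$, so $\|\wh\Lambda_j\|\le\sqrt d\,\|W\|\le\sqrt b$, and thus $\|W_j\|\le b^{3/2}/d$ for every $j$. Now \eqref{e:pca2} follows from
\[
(\wh\Lambda-\Lambda\wt Q)_i=\Lambda_i(H-\wt Q)+\sum_jD_{ij}(0)W_j .
\]

To identify $\wt Q$, multiply \eqref{e:eig} by $\Lambda'$ to get $\|\Lambda'\Lambda H-H\wh E\|=\|\Lambda'D(0)W\|\le\sqrt b\,d\Delta$. Replace first $\wh E$ by $E$ and then $H$ by $\wt Q$. For the orthogonal matrix $M=Q'\wt Q$, this gives
\[
\|EM-ME\|=\|\Lambda'\Lambda\wt Q-\wt QE\|\le(\sqrt b+2+2b)\,d\Delta\le4b\,d\Delta .
\]
The entries of $EM-ME$ are $(e_k-e_l)M_{kl}$. Looking at the $l$th column, we find
\[
1-M_{ll}^2=\sum_{k\ne l}M_{kl}^2\le(4b\Delta/\gamma)^2 .
\]
Changing the sign of a column of $\wh U$ changes the sign of the same column of $H$, $\wt Q$ and $M$, so we can arrange that all $M_{ll}\ge0$. The $l$th column of $M-I_r$ then has squared norm $2(1-M_{ll})\le2(1-M_{ll}^2)$. Summing over $l$ gives the bound on $\|\wt Q-Q\|=\|M-I_r\|$.
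\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $\tau$ be the largest of the $|D_{ij}(h)|$, $|h|\le p$, over $i\ne j$ or $h\ne0$. By \eqref{e:RZ}, these entries equal $\wh R_{Z,ij}(h)-R_{Z,ij}(h)$. Proposition \ref{pr:link}, \ref{C1} and \ref{C2} therefore give $\tau=\Op(\delta)$. The remaining entries satisfy $|D_{ii}(0)|\le2$. Thus every row and every column of $D(h)$ has absolute sum at most $d\tau+2$, and consequently
\[
\Delta\le\tau+2/d .
\]
The norm of a matrix with $(p+1)\times(p+1)$ blocks is at most $p+1$ times the largest norm of a block. This proves \eqref{e:main1}. Moreover, $b\Delta\le1$ with probability tending to one, so Proposition \ref{pr:pca} gives \eqref{e:main2} and \eqref{e:main4} with $\wt Q$ in place of $Q$.

The map $\YW$ is rational, hence Lipschitz near the fixed matrix $\bm\Sigma_Y$. It commutes with conjugation by $\wt{\bm Q}=I\otimes\wt Q$. Therefore
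\[
\|\wh{\bm\Psi}-\wt{\bm Q}'\bm\Psi\wt{\bm Q}\|=\|\YW(\wt{\bm Q}\wh{\bm\Sigma}_Y\wt{\bm Q}')-\YW(\bm\Sigma_Y)\|=\Op(\delta+1/d).
\]
Under \ref{F2}, Proposition \ref{pr:pca} also gives $\|\wt Q-Q\|=\Op(\delta+1/d)$. Since $\|\bm\Sigma_Y\|$, $\|\bm\Psi\|$ and $\|\Lambda_i\|$ are bounded, $\wt Q$ can then be replaced by $Q$.
\end{proof}

\subsection{Proof of Lemma \ref{le:C}}

Let $\nu_t$ be i.i.d.\ $\mathcal N(0,I_2)$, independent of $\{Y_t\}$, and put
\[
V_t=(Y_t,\ldots,Y_{t-p},\nu_t,\ldots,\nu_{t-p}).
\]
This is a stationary Gaussian Markov chain whose law does not involve $d$. Write $\wt X_t=X_t-\E X_t$. For given $i,j$ and $0\le h\le p$, the two coordinates of $\nu_t$ can represent the standardized errors of series $i$ and $j$. Hence each of the sequences $\{\wt X_{i,t}\}$ and $\{\wt X_{i,t}\wt X_{j,t-h}\}$ is distributed as $\{f(V_t)\}$ for some $f$, and these functions are uniformly bounded. It suffices to find an integer $m$, depending only on the chain, such that
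\begin{equation}\label{e:hoeffding}
\Prob\Big(\Big|\frac1N\sum_{t=1}^Nf(V_t)\Big|>x\Big)\le2e^{-Nx^2/(12m)}\qquad\text{whenever }|f|\le1,\ \E f(V_0)=0 .
\end{equation}
Indeed, a union bound then shows that all $\mathcal O(d^2)$ averages are within $\Op(\delta)$ of their means simultaneously. Centering at the sample mean changes the entries of $\wh\Sigma_X(h)$ by $\Op(\delta)$ uniformly, and end effects are $\mathcal O(1/T)$.

After a linear change of coordinates on its support, $V_0$ has identity covariance. By stability, the singular values $u_l$ of $\Cov(V_m,V_0)$ tend to $0$ as $m\to\infty$. In the bases of singular vectors, the density of $(V_0,V_m)$ with respect to the product of its marginals is $k=\prod_lk_{u_l}$. Integrating \eqref{e:kernel} against $\phi(x)$ shows that $(k-1)^2$ has integral $\prod_l(1-u_l^2)^{-1}-1$ under this product. Fix $m$ for which that number is at most $1/25$, and let $Pg(v)=\E[g(V_m)\mid V_0=v]$. With means and norms taken under the law of $V_0$, the Cauchy-Schwarz inequality gives
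\begin{equation}\label{e:contract}
\|Pg-\E g\|_2\le\tfrac15\|g-\alpha\|_2\qquad\text{for every constant }\alpha .
\end{equation}

We now run the recursion of \citet{healy}. For $0\le s\le1$, put $g_0=1$ and $g_{n+1}=P(e^{sf}g_n)$, and let
\[
\alpha_n=\E g_n=\E\exp\Big(s\sum_{t=1}^nf(V_{tm})\Big),\qquad\beta_n=\|g_n-\alpha_n\|_2 .
\]
We have $\E e^{sf}\le1+s^2$, $|e^{sf}-1|\le2s$ and $e^{sf}\le3$. Splitting $g_n$ as $\alpha_n+(g_n-\alpha_n)$ and using \eqref{e:contract} with $\alpha=\alpha_n$,
\[
\alpha_{n+1}\le(1+s^2)\alpha_n+2s\beta_n,\qquad\beta_{n+1}\le(2s\alpha_n+3\beta_n)/5 .
\]
By induction, $\alpha_n\le(1+3s^2)^n$ and $\beta_n\le s(1+3s^2)^n$. H\"older's inequality over the residue classes modulo $m$ now gives
\[
\E\exp\Big(\frac sm\sum_{t=1}^Nf(V_t)\Big)\le e^{3Ns^2/m}.
\]
For $x\le1$, Markov's inequality with $s=x/6$, applied to $f$ and $-f$, yields \eqref{e:hoeffding}. For $x>1$ the probability is zero. \qed

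\begin{remark}\label{re:log}
KDFP suggest that $\delta$ might be replaceable by $T^{-1/2}$. This is so for the estimators of Lemma \ref{le:C}, under \ref{L1}--\ref{L4} and \ref{F1}--\ref{F3}, even if the counts only have uniformly bounded fourth moments. By \eqref{e:contract}, $|\Cov(f(V_0),f(V_t))|\le5^{-\lfloor t/m\rfloor}\Var f(V_0)$, so each centered average above has variance $\mathcal O(1/T)$, uniformly in $i,j$. Centering at the sample mean adds products of two such averages, for which we use $\min\{1,|xy|\}\le|x|+|y|$. Proposition \ref{pr:link} and $|D_{ij}(h)|\le2$ then give $\E D_{ij}(h)^2=\mathcal O(1/T)$, uniformly off the diagonal of $D(0)$. Bounding this part of $D(h)$ by its Frobenius norm, we get $\Delta=\Op(T^{-1/2}+1/d)$. Hence \eqref{e:main1}--\eqref{e:main3}, and \eqref{e:main4} for each fixed row, hold with $T^{-1/2}$ in place of $\delta$, whatever the relative growth of $d$ and $T$.
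\end{remark}

\subsection{Discussion concerning the assumptions}\label{ap:discussion}

The examples below justify the three readings adopted in Section \ref{sse:assumptions} and are not used in the proofs. In each, $p=1$, $T=d$ is even, $\Sigma_\varepsilon$ is chosen to give unit variances, and the assumptions of KDFP hold as printed. In the first two, \ref{C1} and \ref{C2} come from Lemma \ref{le:C}.

\emph{Uniformity in $i$.} Let $r=1$ and let $X_{i,t}$ be Bernoulli with mean $e^{-i}$. Compare the model in which all loadings are $1/2$ with the one in which the last $d/2$ loadings are changed to $-1/2$. In both, the last $d/2$ series vanish on the whole sample with probability tending to one, so the models are asymptotically indistinguishable. The two matrices $\Lambda\Lambda'/d$ are at distance $1/4$. Hence \eqref{e:main1} cannot hold in both.

\emph{The lower tail.} Let $r=1$, with an i.i.d.\ factor. Half of the series have loading $2^{-1/2}$ and values in $\{0,1,2\}$, with $C_0(\vartheta)=|\vartheta|^{13/12}$, $C_1(\vartheta)=1/2$ and $\theta_i=0$. The others have loading $-2^{-1/2}$ and the known marginal given by $G(z)=\lceil\exp(\max\{z,0\}^2/6)\rceil$, which has all moments of order below three. Then \eqref{e:printed} holds uniformly. Take $\wh\theta_i=\delta$ and $\wh\Sigma_X=\Sigma_X$, as \ref{C1} and \ref{C2} allow. A pair from different halves has $u=-1/2$ at lag zero. Given $\xi\le q_0(\delta)$, we have $\zeta\ge|q_0(\delta)|/2$ with probability at least $1/2$, so
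\[
\ell_{ij}(u)-\wh\ell_{ij}(u)=\Cov_u\big(\one_{\{\xi\le q_0(\delta)\}},G(\zeta)\big)\ge C_0(\delta)\Big(\tfrac12e^{q_0(\delta)^2/24}-\E G(\zeta)\Big)=\delta^{143/144+o(1)} .
\]
The Hermite series of $\wh\ell_{ij}$ has coefficients with bounded absolute sum, so $\wh\ell_{ij}$ is uniformly Lipschitz on $[-3/4,3/4]$. All entries of a $(d/2)\times(d/2)$ block of $D(0)$ are therefore equal and at least $\delta^{143/144+o(1)}$, and \eqref{e:main1} fails.

\emph{Separation of the eigenvalues.} Let $r=2$ and $\Psi_1=\diag(1/2,0)$, with Bernoulli$(1/2)$ marginals. Let the rows of $\Lambda_0$ alternate between $(1/2,0)$ and $(0,1/2)$. Put $\Lambda=\Lambda_0(I_2+svv')$, where $s>0$ is small and $v$ is either $(1,0)'$ or $(1,1)'/\sqrt2$. Then $\Lambda'\Lambda=(d/8)(I_2+svv')^2$ has distinct eigenvalues and leading eigenvector $v$. The upper left entry of $Q'\Psi_1Q$ is accordingly $1/2$ or $1/4$. For fixed $d$, the law of the sample is continuous in $s$ and does not depend on $v$ at $s=0$. If $s=s_d\to0$ fast enough, the two models are asymptotically indistinguishable, and \eqref{e:main3} cannot hold in both. The last assertion of Theorem \ref{th:main} still applies to them.

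\end{document}
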